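# Mismatched Distortion of Nearly Optimal Source Codes: A Threshold at Gaussian Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

A source code is designed for squared error, comes within $r$ nats of the rate-distortion function, and is then judged by a second distortion measure. Niesen, Shah, and Wornell gave conditions under which the best guarantee for such a code converges, as $r\to0$, to the guarantee for an optimal test channel. We show that no speed of convergence can be added to their theorem, even for real-valued sub-Gaussian sources. Given any function tending to zero, we construct a discrete sub-Gaussian source and a distortion level, with a unique optimal test channel, for which the convergence is slower than that function along a sequence of excess rates. The second measure can be $|x-y|^p$ for all but finitely many $p\in[1,2)$. The tails cannot be made lighter: for real sources with tails lighter than every Gaussian, the convergence always obeys a power law. For the Gaussian source itself, the worst case over Lipschitz distortion measures has order $1/\sqrt{\log(1/r)}$.

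## I. Introduction

### A. Problem Formulation

Let a real i.i.d. source have law $P$ with finite variance, let $\rho(x,y)=(x-y)^2$, and let $\tilde\rho$ be a second distortion measure. By [1, Theorems 1 and 2], the best guarantee on $\tilde\rho$ for codes of rate $R>\mathsf R_\rho(D)$ and squared error $D$ is

$$\mathsf D_{\rho,\tilde\rho}(R,D)=\sup\{\mathbb E_Q\tilde\rho:\ Q_{\mathcal X}=P,\ \mathbb E_Q\rho\le D,\ I(Q)\le R\}.$$

Here $\mathsf R_\rho$ is the rate-distortion function. The laws $Q$ that are feasible at $R=\mathsf R_\rho(D)$ are the *optimal test channels*. We study

$$\Delta_{\tilde\rho}(r)\triangleq \mathsf D_{\rho,\tilde\rho}(\mathsf R_\rho(D)+r,D)-\mathsf D_{\rho,\tilde\rho}(\mathsf R_\rho(D),D).$$

This quantity is the worst-case error of a familiar experiment. Following [2], one assesses a design criterion $\rho$ by simulating its optimal test channel and scoring the output with the true criterion $\tilde\rho$. A code with excess rate $r$ can score worse than the simulation by $\Delta_{\tilde\rho}(r)$.

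Theorem 5 of [1] shows that $\Delta_{\tilde\rho}(r)\to0$ if $\tilde\rho$ is continuous and $\tilde\rho^a\le c+\rho$ for some $a>1$ and $c\ge0$. Example 3 of [1] uses this to justify the experiment when the optimal test channel is unique. In the Gaussian Example 4 of [1], the gap has order $\sqrt r$. How small must $r$ be in general before the simulation can be trusted?

### B. Related Work

The empirical distribution of good source codes is studied in [3], [4]. The backward channel of a good code is close in relative entropy to the optimal one [5]. This does not by itself control the reconstruction law, which is where the instability found here lies.

The optimality conditions we use are those of [6]. Discreteness of optimal reconstruction laws for squared error is treated in [7]. Finding such a law amounts to maximum likelihood estimation of a Gaussian location mixture. For finitely many real data points the maximizer is unique [8], while in the plane it need not be [9]. The closest quantitative results we know are in [10], which proves power-law error bounds for approximate maximizers on suitably bounded generic finite data sets. Theorem 2 below uses the zero counting of [8]. Theorem 1 shows that every such bound fails for sub-Gaussian sources.

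The logarithm in Theorem 3 has the same origin as in Gaussian deconvolution [11]. Our main construction borrows Clark measures [12] and an interpolation principle for totally positive matrices [13]. Its saddle point equation is the complex Burgers equation, familiar from [14].

### C. Outline of Results

- For a suitable sub-Gaussian source and distortion level, the gap can vanish arbitrarily slowly along a sequence, although the optimal test channel is unique (Theorem 1).
- For tails lighter than every Gaussian, the gap is at most a power of $r$ (Theorem 2).
- For the Gaussian source, the worst gap over Lipschitz distortion measures is logarithmic (Theorem 3).

### D. Organization

Section II states the results, Section III proves them, and Section IV concludes.

## II. Main Results

Write $\tilde\rho_p(x,y)=|x-y|^p$. Let $\widetilde\Gamma$ be the class of continuous distortion measures that vanish for $x=y$ and are 1-Lipschitz in $y$. Theorem 5 of [1] applies to every member of $\widetilde\Gamma$ and to $\tilde\rho_p$ for $1\le p<2$. Logarithms are natural, and $\|\cdot\|$ is the total variation norm.

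### A. Arbitrarily Slow Convergence

**Theorem 1.** *Let $\Lambda(r)>0$ tend to $0$ as $r\downarrow0$. There exist a discrete law $P$ on $\mathbb R$, a level $D>0$, and a sequence $r_n\downarrow0$ such that*

(i) *$\mathbb E_Pe^{cX^2}<\infty$ for some $c>0$;*

(ii) *the optimal test channel at level $D$ is unique;*

(iii) *$\Delta_{\tilde\rho}(r_n)/\Lambda(r_n)\to\infty$ for $\tilde\rho=\tilde\rho_p$, for all but finitely many $p\in[1,2)$, and also for $\tilde\rho=(|x-y|-t)^+\in\widetilde\Gamma$ with some $t>0$.*

*Moreover, $P$ can be taken in any weak neighborhood of $\mathcal N(0,1)$, with $D$ in any neighborhood of a given $D_0\in(0,1)$.*

**Example 1.** Take $\Lambda(r)=1/\log\log(1/r)$ near zero. Then there are arbitrarily small $\eta$ for which codes with excess rate $\exp(-e^{1/\eta})$ score worse than the simulation by more than $\eta$. The source and both distortion measures stay fixed as $\eta\to0$. ◊

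### B. Lighter Tails and the Gaussian Source

The next theorem shows that "some $c$" in Theorem 1 cannot be replaced by "every $c$".

**Theorem 2.** *Suppose $\mathbb E_Pe^{cX^2}<\infty$ for every $c$, and $0<D<\operatorname{Var}X$. Then the optimal test channel is unique, and $\sup_{\tilde\rho\in\widetilde\Gamma}\Delta_{\tilde\rho}(r)=O(r^\alpha)$ for some $\alpha=\alpha(P,D)>0$. For each $p\in[1,2)$, the same bound holds for $\Delta_{\tilde\rho_p}$, with an exponent that may also depend on $p$.*

**Theorem 3.** *Let $P=\mathcal N(0,1)$ and $0<D<1$. Then $\Delta_{\tilde\rho_p}(r)=O(\sqrt r)$ for $p\in[1,2)$, whereas*

$$\sup_{\tilde\rho\in\widetilde\Gamma}\Delta_{\tilde\rho}(r)\asymp\frac1{\sqrt{\log(1/r)}}\qquad\text{as }r\downarrow0.$$

### C. The Underlying Construction

Let $\phi$ be the density of $\mathcal N(0,1/k)$. Call a measure $\nu\ge0$ *admissible* if $u\triangleq1-\phi*\nu\ge0$ on $\mathbb R$, and let $Z=\{u=0\}$ be its *contact set*. For a finite signed measure $\mu$, put

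$$Q_\mu(dx,dy)=\phi(x-y)\,\nu(dx)\,\mu(dy),\qquad P_\mu=(\phi*\mu)\,\nu .$$

Thus $P_\mu$ is the first marginal of $Q_\mu$. We write $\mathbb E_{Q_\mu}$ for integration even when $\mu$ is signed.

**Proposition 4.** *For all large $k$, there are a symmetric admissible $\nu$ with infinite discrete support and a nonzero symmetric signed measure $\sigma$ on $Z$ such that*

(i) *$u$ is integrable, $u\not\equiv0$, $u\le e^{-k}$, and the gaps of $Z$ have length $O(1/k)$;*

(ii) *$\int e^{cy^2}d|\sigma|<\infty$ for some $c>0$;*

(iii) *$P_\sigma=0$ and $\mathbb E_{Q_\sigma}\rho=0$.*

Adding $\sigma$ to a reconstruction law changes neither the source nor the squared error. In Theorem 1, positivity forbids adding any nonzero multiple of $\sigma$, but it permits adding multiples of very long truncations of $\sigma$.

## III. Proofs

### A. Preliminaries

An admissible $\nu$ gives bounded mass to unit intervals. Hence $x-y$ is sub-Gaussian under $\phi(x-y)\nu(dx)$, uniformly in $y$.

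In the next two lemmas, $\mu$ is a probability measure on $Z$ with finite variance, $P=P_\mu$, $D=\mathbb E_{Q_\mu}\rho>0$, and $q=\phi*\mu$. Call $Q$ *$r$-optimal* if $Q_{\mathcal X}=P$, $\mathbb E_Q\rho\le D$, and $I(Q)\le\mathsf R_\rho(D)+r$.

**Lemma 5.** *$Q_\mu$ is an optimal test channel. If $Q$ is $r$-optimal with second marginal $\mu'$, then*

$$\mathrm{KL}(Q\|Q_{\mu'})\le r,\qquad \int u\,d\mu'\le r,\qquad \|Q-Q_{\mu'}\|\le r+\sqrt{2r}.$$

*Proof.* The density of $Q_{\mu'}$ with respect to $P\times\mu'$ is $\phi(x-y)/q(x)$, and $\mathbb E_P\log q$ is finite. Hence

$$\mathrm{KL}(Q\|Q_{\mu'})=I(Q)+\tfrac k2\mathbb E_Q\rho+\mathbb E_P\log q-\log\phi(0).\tag{1}$$

This vanishes for $Q=Q_\mu$. In general $Q_{\mu'}$ has mass $m=1-\int u\,d\mu'\le1$, so the left side is the sum of the nonnegative terms $\mathrm{KL}(Q\|Q_{\mu'}/m)$ and $-\log m$. The claims follow, the last by Pinsker's inequality. ∎

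**Lemma 6.** *Suppose $|\tau|\le\mu/2$, $\|P_\tau\|\le\eta^2$, and $|\mathbb E_{Q_\tau}\rho|\le\eta\le1$. Then there is a $C\eta$-optimal $Q$ with*

$$\mathbb E_Q\tilde\rho\ge\mathbb E_{Q_\mu}\tilde\rho+\mathbb E_{Q_\tau}\tilde\rho-C\eta\qquad\text{whenever }0\le\tilde\rho\le1+\rho.$$

*The constant $C$ depends only on $k$, an upper bound on $\mathbb E_PX^2$, and a lower bound on $D$.*

*Proof.* Put $\mu'=\mu+\tau$, $q'=\phi*\mu'$, and $Q'=(q/q')Q_{\mu'}$. Then $Q'_{\mathcal X}=P$, $q/q'\le2$, and $\|Q'-Q_{\mu'}\|\le\eta^2$. By Cauchy–Schwarz, the integrals of $\rho$ and $\tilde\rho$ under $Q'$ and $Q_{\mu'}$ differ by $O(\eta)$.

The mass $m$ of $\mu'$ is at most $1+\eta^2$. From $I(Q')\le\mathrm{KL}(Q'\|P\times\mu'/m)$ and (1),

$$I(Q')-\mathsf R_\rho(D)+\tfrac k2(\mathbb E_{Q'}\rho-D)\le\log m+\mathbb E_P\log(q/q')\le3\eta^2.$$

So $Q'$ exceeds both $\mathsf R_\rho(D)$ and $D$ by at most $O(\eta)$. The uniform quantizer with step $\sqrt D$ has squared error at most $D/4$ and bounded entropy. Mixing it into $Q'$ with weight $O(\eta)$ gives $Q$, by convexity of mutual information. ∎

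### B. Proof of Theorem 1

Take $\nu,\sigma$ from Proposition 4, with $\|\sigma\|=1$. The set $Z$ is locally finite because $u$ is analytic and nonzero.

*The measures in (iii) detect $\sigma$.* The image of $Q_\sigma$ under $x-y$ is $\mathcal E=\phi\cdot(\nu*\sigma)$. It is symmetric, and its total mass is $\sigma(\mathbb R)=P_\sigma(\mathbb R)=0$. If $\mathcal E=0$, then $u*\sigma=0$. Since $\hat u(0)>0$, the entire function $\hat\sigma$ would vanish near $0$, forcing $\sigma=0$.

Thus $\mathcal E$ is nonzero on $(0,\infty)$. Its Mellin transform $p\mapsto\mathbb E_{Q_\sigma}\tilde\rho_p$ is analytic and not identically zero for $\operatorname{Re}p>0$, so it has finitely many zeros in $[1,2]$. Also $\int(|z|-t)^+d\mathcal E\ne0$ for some $t>0$, since the second derivative in $t$ is $2\mathcal E$.

*Finitely supported laws are stable.* Let $\bar\mu$ and $\mu'$ be probability measures on $Z$, with $\bar\mu$ supported on $y_1,\dots,y_l$. Suppose $P_{\mu'}=P_{\bar\mu}$. Then

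$$x\mapsto\int e^{kxy-ky^2/2}\,(\mu'-\bar\mu)(dy)$$

has infinitely many real zeros. By Rolle's theorem, so does its image under $\prod_i(d/dx-ky_i)^2$. That image is the Laplace transform of a nonnegative measure, which must therefore vanish. So $\mu'$ is supported on the $y_i$. A nonzero finite exponential sum has finitely many real zeros, and hence $\mu'=\bar\mu$.

It follows that

$$\|P_{\mu'}-P_{\bar\mu}\|\to0\quad\Longrightarrow\quad\|\mu'-\bar\mu\|\to0.\tag{2}$$

Indeed, such a sequence of laws $\mu'$ is tight because $\mathbb E_{Q_{\mu'}}\rho$ is bounded. On $Z$, tightness gives subsequential limits in total variation.

*The source.* Fix a finitely supported law $\mu_0$ on $Z$. We choose $t_1\le1/4$, $t_{n+1}\le t_n/2$, and truncations $\sigma_n=\sigma\mathbb 1_{[-L_n,L_n]}$ with $\|\sigma_n\|\ge1/2$, and set

$$\mu_n=\Big(1-\sum_{i\le n}t_i\Big)\mu_0+\sum_{i\le n}t_i\frac{|\sigma_i|}{\|\sigma_i\|},\qquad\mu=\lim_n\mu_n.$$

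Whatever the choices, $\mu_0/2\le\mu\le\mu_0+|\sigma|$. Hence $P=P_\mu$ satisfies (i), and the constant of Lemma 6 is bounded in advance. Let $D=\mathbb E_{Q_\mu}\rho$.

Given $t_n$, choose $r_n>0$, smaller than its predecessors, with $\max\{r_n,\Lambda(r_n)\}\le t_n^2$. The measures $\tau=\pm t_n\sigma_n/2$ satisfy $|\tau|\le\mu/2$. By Proposition 4(iii), they meet the other hypotheses of Lemma 6 with $\eta\to0$ as $L_n\to\infty$. We can therefore fix $L_n$ so that, regardless of later choices,

$$\mathsf D_{\rho,\tilde\rho}(\mathsf R_\rho(D)+r_n,D)\ge\mathbb E_{Q_\mu}\tilde\rho+\tfrac12t_n|\mathbb E_{Q_\sigma}\tilde\rho|-t_n^2\tag{3}$$

for all $0\le\tilde\rho\le1+\rho$. Then use (2) to choose $t_{n+1}$ so small that $\|P_{\mu'}-P_{\mu_n}\|\le4t_{n+1}$ implies $\|\mu'-\mu_n\|\le1/n$.

By Lemma 5, every optimal test channel is $Q_{\mu'}$ for a law $\mu'$ on $Z$ with $P_{\mu'}=P$. Since $\|P-P_{\mu_n}\|\le4t_{n+1}$ for all $n$, we get $\mu'=\mu$. This proves (ii), and (3) now gives (iii).

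Finally, dilate both alphabets by $\sqrt{kD_0}$, which preserves (i)–(iii) and turns $\phi$ into the density of $\mathcal N(0,D_0)$. As $k\to\infty$, Proposition 4(i) shows that $\nu$ tends vaguely to Lebesgue measure and that the gaps of $Z$ shrink to zero. Taking $\mu_0\Rightarrow\mathcal N(0,1-D_0)$ and $t_1\to0$ gives $P\Rightarrow\mathcal N(0,1)$ and $D\to D_0$. ∎

### C. Proof of Theorem 2

For $0<D<\operatorname{Var}X$, the existence theorem and optimality conditions of [6] provide $k>0$, an admissible $\nu$, and a law $\mu$ on $Z$ with $P=P_\mu$ and $D=\mathbb E_{Q_\mu}\rho$. Since $(\phi*\mu)(x)\ge ce^{-kx^2}$, the tail assumption makes $\nu$ finite. So $u\to1$ at infinity. By analyticity, $Z$ is finite and

$$u(y)\ge c\min\{1,\operatorname{dist}(y,Z)\}^{l}$$

for some $c>0$ and $l\ge2$.

The derivative of a mixture of $n$ translates of $\phi$ has at most $2n-1$ zeros, so the mixture has at most $n$ local maxima. Hence $\nu$ has at least $|Z|$ support points. For a nonzero signed $\tau$ on $Z$, the function $\phi*\tau$ has at most $|Z|-1$ zeros. Therefore $\tau\mapsto P_\tau$ is injective on $\mathbb R^Z$, and $\|\tau\|\le C\|P_\tau\|$.

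Let $Q$ be $r$-optimal with second marginal $\mu'$. Form $\mu''$ by moving each point to a nearest point of $Z$. By Lemma 5, $\int\min\{1,\operatorname{dist}(y,Z)\}\,d\mu'=O(r^{1/l})$. The maps $y\mapsto P_{\delta_y}$ and $y\mapsto\mathbb E_{Q_{\delta_y}}\tilde\rho$ are bounded and Lipschitz, uniformly over $\widetilde\Gamma$ and for each $\tilde\rho_p$. Thus

$$\|P_{\mu''}-P\|,\qquad\|\mu''-\mu\|,\qquad|\mathbb E_{Q_{\mu'}}\tilde\rho-\mathbb E_{Q_\mu}\tilde\rho|$$

are in turn $O(r^{1/l})$. If $\tilde\rho\le\tilde\rho_p$, Hölder's inequality gives

$$\mathbb E_Q\tilde\rho-\mathbb E_{Q_{\mu'}}\tilde\rho\le D^{p/2}\|Q-Q_{\mu'}\|^{1-p/2}.\tag{4}$$

Members of $\widetilde\Gamma$ are bounded by $\tilde\rho_1$, so both power laws follow. Taking $r=0$ gives uniqueness. ∎

### D. Proof of Theorem 3

Here $k=1/D$, $\nu$ is Lebesgue measure, and $\mu=\mathcal N(0,1-D)$. Let $Q$ be $r$-optimal with second marginal $\mu'$. By Lemma 5, the law of $X-Y$ is within relative entropy $r$ of $\phi$. The variational formula for relative entropy, applied to $\sqrt r\,|z|^p$, gives the first claim.

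For $\tilde\rho\in\widetilde\Gamma$, the function $g(y)=\mathbb E_{Q_{\delta_y}}\tilde\rho$ is bounded by $1$ and is 2-Lipschitz. Convolving it with a dilate of a fixed band-limited Schwartz kernel gives a bounded $g_\xi$ of exponential type $\xi$ with $|g-g_\xi|\le C/\xi$. Then $g_\xi=\phi*h$, where

$$h(x)=\int g_\xi(x+iv)\phi(v)\,dv,\qquad|h|\le Ce^{D\xi^2/2}.$$

Hence $\int g\,d(\mu'-\mu)=O(1/\xi+e^{D\xi^2/2}\sqrt r)$. Take $\xi^2=\log(1/r)/(2D)$ and use (4) to obtain the upper bound.

For the lower bound, let $\xi\ge1$ and

$$\tau=\tfrac12\cos(\xi y)\,\mu,\qquad\tilde\rho(x,y)=\tfrac13\min\{1,|x-y|\}\,(1+\xi^{-1}\cos\xi y).$$

Then $\tilde\rho\in\widetilde\Gamma$ and $\mathbb E_{Q_\tau}\tilde\rho\ge c/\xi$. Under $Q_\mu$, the law of $Y$ given $X$ is Gaussian with variance $D(1-D)$. So Lemma 6 applies with $\eta=e^{-D(1-D)\xi^2/4}$. Choose $\xi$ to make $C\eta=r$. ∎

### E. Proof of Proposition 4

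We place the atoms of $\nu$ with a density that grows linearly and is slightly modulated. We then build a measure on $Z$ whose convolution with $\phi$ changes sign more often than $\nu$ has atoms. An asymmetric modulation makes this measure decay, through a third-order effect. Total positivity finally moves the zeros onto the atoms.

We fix a small $\delta$, then a small $\varepsilon\le\delta$, and then a large $k$. Constants in $O(\cdot)$ are absolute, and $o(1)$ terms vanish uniformly as $k\to\infty$.

For analytic $g$, let $g^*(z)=\overline{g(\bar z)}$, $[g]_R=(g+g^*)/2$, and $[g]_I=(g-g^*)/(2i)$. Call $g$ *real* if $g=g^*$. Put $\kappa=\varepsilon^4$ and introduce the coordinate $\zeta$ by

$$z=\kappa^{-1}\sinh\kappa\zeta,\qquad\lambda\triangleq dz/d\zeta=\sqrt{1+\kappa^2z^2}.$$

Let $\gamma_t$ be the curve $\operatorname{Im}\zeta=t$, and let $\Omega_H$ be the region $|\operatorname{Im}\zeta|\le H$, where $|t|,H\le100$. These curves have slope $O(\kappa)$. A bounded change of $\zeta$ multiplies $\lambda$ by $1+O(\kappa)$. On the real line, $\lambda$ is $\kappa$-Lipschitz in $z$.

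#### 1) A saddle point estimate

A *phase* on $\Omega_H$ is an analytic function $\Phi$ with $\Phi'=\lambda(1+O(\varepsilon))$. Cauchy's estimate gives $\Phi''=O(\varepsilon)$ on $\Omega_{H-1}$. For $t\in\{1,2\}$ and $y\in\Omega_{H-4}$, contraction gives a solution

$$z_y=y+it\lambda(y)(1+O(\varepsilon))$$

of $z=y+it\Phi'(z)$, analytic in $y$. Define

$$T_t\Phi(y)=\Phi(z_y)+\frac{i(z_y-y)^2}{2t}.$$

The right side is stationary in $z_y$. Thus $(T_t\Phi)'(y)=\Phi'(z_y)$, so $T_t\Phi$ is a phase, and

$$\frac d{d\alpha}T_t(\Phi+\alpha\beta)(y)\Big|_{\alpha=0}=\beta(z_y).\tag{5}$$

The map $T_t$ also preserves the symmetry $\Phi(-z)=-\Phi^*(z)$.

**Lemma 7.** *Let $\gamma$ be the curve $\operatorname{Im}\zeta=\text{const}$ through $z_y$, and let $|h-1|\le\eta$ on $\gamma$. Then*

$$\int_\gamma h(z)e^{itk\Phi(z)}\phi(y-z)\,dz=(1+O(\varepsilon+\eta))\,e^{itkT_t\Phi(y)}.$$

*Proof.* The function $it\Phi(z)-(z-y)^2/2$ has value $itT_t\Phi(y)$ and derivative zero at $z_y$. Its second derivative is $-1+O(\varepsilon)$ all along $\gamma$. It therefore equals $itT_t\Phi(y)-\frac12x^2(1+O(\varepsilon))$ on $\gamma$, where $x=\operatorname{Re}(z-z_y)$. Integrate in $x$. ∎

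#### 2) Choice of the phases

**Lemma 8.** *There are an odd real phase $\Theta$ on $\Omega_{100}$ and an even real analytic $B$ on $\Omega_{20}$, with $B'=O(\varepsilon\lambda)$, such that for $A=[T_2\Theta]_R$,*

$$\big([T_1(A+iB)]_R-\Theta\big)'\ge\tfrac12\varepsilon^8\lambda\quad\text{on }\mathbb R,\tag{6}$$

*and $B(x)\ge\lambda(x)^2$ for all large real $|x|$.*

*Proof. The flat problem.* First replace $\kappa$ by $0$, so that $z=\zeta$ and $\lambda=1$. If $g'=O(\varepsilon)$, Taylor expansion gives

$$T_t(\mathrm{id}+g)(y)=y+\tfrac{it}2+\Big(g+\tfrac{it}2g'^2-\tfrac{t^2}2g'^2g''\Big)(y+it)+O(\varepsilon^4).\tag{7}$$

For real $g$, write $g(\cdot+it)=\mathsf C_tg+i\mathsf S_tg$ with $\mathsf C_tg$ and $\mathsf S_tg$ real. These operators have Fourier multipliers $\cosh t\xi$ and $i\sinh t\xi$. The kernel $W(x)=\frac\pi4\operatorname{sech}^2(\pi x/2)$ has transform $\xi/\sinh\xi$. Hence

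$$b'=W*g\quad\Longrightarrow\quad\mathsf S_1b=\tfrac12\int_{-1}^1b'(\cdot+it)\,dt=g\tag{8}$$

for $g$ bounded and analytic in a strip of half-width greater than $1$. To check this, apply the Fourier transform to $ge^{-\eta\zeta^2}$ and let $\eta\downarrow0$.

Set $\omega=\log2$ and

$$\omega\psi(\zeta)=\sin\omega\zeta-\tfrac12\operatorname{erf}(\zeta)\cos2\omega\zeta.$$

For $\Theta=\mathrm{id}+\varepsilon\psi$, formula (7) gives $A=\mathrm{id}+\sum_{m\le3}\varepsilon^ma_m+O(\varepsilon^4)$, where

$$a_1=\mathsf C_2\psi,\qquad a_2=-\mathsf S_2(\psi'^2),\qquad a_3=-2\mathsf C_2(\psi'^2\psi'').$$

Let $B=\sum_{m\le3}\varepsilon^mb_m$ and $\chi_m=a_m+ib_m$. By (7), $[T_1(A+iB)]_R=\Theta+O(\varepsilon^4)$ provided that

$$\begin{aligned}
\mathsf S_1b_1&=\mathsf C_1a_1-\psi,\\
\mathsf S_1b_2&=\mathsf C_1a_2-\tfrac12[\chi_1'(\cdot+i)^2]_I,\\
\mathsf S_1b_3&=\mathsf C_1a_3-[(\chi_1'\chi_2')(\cdot+i)]_I-\tfrac12[(\chi_1'^2\chi_1'')(\cdot+i)]_R.
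\end{aligned}\tag{9}$$

Solve these in turn by (8). Each $b_m'$ is odd, entire, and bounded on horizontal strips. As $\operatorname{Re}\zeta\to+\infty$, it approaches a trigonometric polynomial in $\theta=\omega\zeta$, because every operation used preserves this property.

*The third-order mean.* We now calculate with these limiting polynomials, writing $\langle\cdot\rangle$ for the mean over a period. Let $\mathsf L=\mathsf S_1^{-1}$ on polynomials of mean zero. This operator is antisymmetric and commutes with the symmetric operators $\mathsf C_t$. Put $v=\psi'$.

By (9), $\langle b_1'\rangle=0$ and $b_1'=\mathsf L(\mathsf C_1a_1'-v)$. Thus

$$\chi_1'(\cdot+i)=v+iw,\qquad w\triangleq\mathsf L(\mathsf C_2-\mathsf C_1)v.$$

Next, $\langle b_2'\rangle=-\langle vw\rangle=0$ and $b_2'=\mathsf L(\mathsf C_1a_2'-(vw)')$. In the last line of (9), the first and last terms on the right are derivatives of periodic functions. Using antisymmetry and $\mathsf S_2=2\mathsf S_1\mathsf C_1$, we obtain

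$$\langle b_3'\rangle=-\langle a_1'b_2'+a_2'b_1'\rangle=\langle vw\,\mathsf L\mathsf C_2v'\rangle-2\langle v^2\,\mathsf C_1v'\rangle.$$

Since $e^\omega=2$,

$$\begin{aligned}
v&=\cos\theta+\sin2\theta,&\mathsf L\mathsf C_2v'&=\omega\big(\tfrac{17}6\cos\theta+\tfrac{257}{30}\sin2\theta\big),\\
w&=\tfrac76\sin\theta-\tfrac{63}{20}\cos2\theta,&\mathsf C_1v'&=\omega\big(-\tfrac54\sin\theta+\tfrac{17}4\cos2\theta\big).
\end{aligned}$$

The only nonzero means that occur are $\langle\cos^2\theta\cos2\theta\rangle=\langle\cos\theta\sin\theta\sin2\theta\rangle=1/4$. Therefore

$$\langle b_3'\rangle=\tfrac{35}{32}\omega-\tfrac{28}{32}\omega=\tfrac7{32}\log2>0.\tag{10}$$

*The curved problem.* Return to $\kappa=\varepsilon^4$. Define $\Theta$ and $B$, both zero at the origin, by

$$\frac{d\Theta}{dz}=\lambda\,(1+\varepsilon\psi'(\zeta)),\qquad\frac{dB}{dz}=\lambda\sum_{m\le3}\varepsilon^mb_m'(\zeta).$$

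Consider the odd real function

$$\mathcal R=[T_1(A+iB)]_R-\Theta-\varepsilon^4\kappa z\lambda.$$

Near a real point $x$, use the variable $\zeta(x)+(z-x)/\lambda(x)$ and divide all phases by $\lambda(x)^2$. This change commutes with $T_t$. Within bounded distance, it turns $\Theta$ and $B$ into their flat versions, up to real constants and errors $O(\kappa)$. The constants cancel in $\mathcal R$, and the errors remain $O(\kappa)$ by (5). Hence $\mathcal R=O(\varepsilon^4\lambda^2)$ on $\Omega_{92}$.

Suppose $\mathcal R=O(\varepsilon^m\lambda^2)$ on $\Omega_H$. Add to $B$ an even real function $\beta$ with

$$d\beta/dz=\lambda\cdot W*(\mathcal R/\lambda^2),$$

the convolution being in $\zeta$. By (5), this changes $T_1(A+iB)(y)$ by $i\beta(y+i\lambda)+O(\varepsilon^{m+1}\lambda^2)$. By (8),

$$[i\beta(y+i\lambda)]_R=-\frac\lambda2\int_{-1}^1\beta'(y+it\lambda)\,dt=-\mathcal R+O(\kappa\varepsilon^m\lambda^2).$$

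So the new $\mathcal R$ is $O(\varepsilon^{m+1}\lambda^2)$ on $\Omega_{H-4}$. After five such steps, Cauchy's estimate gives $\mathcal R'=O(\varepsilon^9\lambda)$ on $\mathbb R$. Since $(\varepsilon^4\kappa z\lambda)'\ge\varepsilon^8\lambda$ there, (6) follows.

The corrections change $dB/d\zeta$ by $O(\varepsilon^4\lambda^2)$. By (10) and the vanishing of the first two means, $B$ increases by at least $c\varepsilon^3\lambda^2$ over each sufficiently distant period in $\zeta$, with $c>0$ absolute. It varies by $O(\varepsilon\lambda^2)$ within a period. Summing gives $B\ge c'\varepsilon^3\lambda^2/\kappa\ge\lambda^2$ far from the origin. ∎

#### 3) The admissible measure

Let $U=e^{2ik\Theta}$. By Lemma 7 and a contour shift, $\phi*U=e^{2ik\Psi}$ on $\Omega_{96}$, where $\Psi=T_2\Theta+O(\varepsilon/k)$. Put

$$s=\frac k\pi[\Psi]_R,\qquad E=e^{-2k[\Psi]_I},\qquad\mathbb J=\mathbb Z+\tfrac12 .$$

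Then $s$ is odd, $E$ is even, and $\phi*U=Ee^{2\pi is}$. Write $N=k\cosh^2(\kappa\operatorname{Re}\zeta)$, so that $N=k\lambda^2$ on $\mathbb R$. On $\gamma_t$ with $|t|\le10$,

$$|U|=e^{-2N(t+O(\varepsilon))},\qquad|E|=e^{-2N(1+O(\varepsilon))},\qquad\pi\operatorname{Im}s=N(t+O(\varepsilon)).\tag{11}$$

**Lemma 9.** *There are an odd function $\vartheta$ with $\vartheta'=k\Theta'+O(1)$ and a symmetric admissible $\nu$ with support $\{\vartheta\in\pi\mathbb J\}$. Its contact set contains points $z_j=-z_{-j}$, $j\in\mathbb J$, with $s(z_j)=j+O(\delta)$. Moreover, $u\not\equiv0$ and $u\le e^{-k\lambda^2}$.*

*Proof.* Convolve $\mathbb 1_{[0,1/2]}$ with a smooth even probability density supported in $[-0.1,0.1]$, and call the result $g$. Put

$$K_+(s)=\int g(\xi)e^{2\pi i\xi s}d\xi,\qquad K=2[K_+]_R.$$

Then $K$ is a Schwartz function, $K(0)=1$, and $K$ vanishes at the other integers. Poisson summation gives $\sum_{j\in\mathbb J}K(s-j)=1$.

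For a symmetric sequence $e\in[-\delta,\delta]^{\mathbb J}$, define

$$M=E\sum_j(2+e_j)K_+(s-j),\qquad V(z)=\int_{-4\lambda(z)}^{4\lambda(z)}M(z+iv)\phi(v)\,dv.$$

Since $g$ is supported in $[-0.1,0.6]$, two integrations by parts and (11) give, on $\gamma_t$,

$$\begin{aligned}
\log|M|&\le N\big(-2+\max\{0.2t,\,-1.2t\}+O(\varepsilon)\big),&&|t|\le10,\\
\log|V|&\le N\big(-2+\max\{0.02+0.2t,\ 0.72-1.2t\}+O(\varepsilon)\big),&&|t|\le2.
\end{aligned}\tag{12}$$

For real $y$, the value $(\phi*V)(y)$ is an integral of $M(y+w+iv)\phi(w)\phi(v)$ over a region containing the disc of radius $3\lambda(y)$. By the mean value property, the disc contributes $M(y)(1-e^{-4.5N})$. Outside the disc and for $|w|\le4\lambda(y)$, the exponent at radius $\varrho\lambda(y)$ is at most $N(-2+1.2\varrho-\varrho^2/2+O(\varepsilon))$, with $\varrho\ge3$. For larger $|w|$, use $|V|\le1$. Thus

$$\phi*V=M+O(e^{-2.8N})\quad\text{on }\mathbb R.\tag{13}$$

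Now set

$$\widetilde U=\frac{U+V}{1+V^*U}.$$

By (11) and (12), $|V^*U|\le e^{N(-1.28-0.8t+O(\varepsilon))}$ on $\gamma_t$ for $0\le t\le1$. So $\widetilde U$ is bounded and analytic between $\mathbb R$ and $\gamma_1$. On $\mathbb R$ it equals $e^{2i\vartheta}$, where

$$\vartheta=k\Theta+\arg(1+V\overline U)$$

is odd and $\vartheta'=k\Theta'+O(1)$. On $\gamma_1$,

$$|\widetilde U|\le e^{-1.77N},\qquad\frac{\widetilde U}{1+\widetilde U}=U+V+O(e^{-3.5N}).\tag{14}$$

The three lines theorem, applied in $\zeta$, gives $|\widetilde U|\le1$ between the two curves.

Let $\nu=\sum_{j\in\mathbb J}\pi\,\delta_{x_j}/\vartheta'(x_j)$, where $\vartheta(x_j)=\pi j$. This is the limit, as $\varrho\uparrow1$, of the Poisson densities $\operatorname{Re}\frac{1-\varrho\widetilde U}{1+\varrho\widetilde U}$, which have bounded mass on unit intervals. Move the contour to $\gamma_1$ before taking the limit. This gives

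$$u(y)=2\operatorname{Re}\int_{\gamma_1}\frac{\widetilde U(z)}{1+\widetilde U(z)}\,\phi(y-z)\,dz.\tag{15}$$

On $\gamma_1$ we have $|\phi(y-z)|\le e^{N/2}\phi(y-\operatorname{Re}z)$. Since $\lambda$ is $\kappa$-Lipschitz, the error in (14) contributes $O(e^{-2.8N(y)})$ to (15). Moving the terms $U+V$ back to $\mathbb R$ and using (13), we find

$$\frac uE=4\cos^2\pi s+\sum_je_jK(s-j)+o(1),\tag{16}$$

uniformly in $y$ and $e$.

Let $m_j(e)$ be the minimum of $u/E$ on the cell $|s-j|\le1/2$. On this cell, the first term of (16) is at least $16(s-j)^2$ and vanishes at $s=j$. The second is $e_j+O(\delta|s-j|)$. Hence

$$m_j(e)=e_j+O(\delta^2)+o(1).$$

So $e\mapsto e-m(e)$ maps the compact convex set of symmetric sequences in $[-\delta,\delta]^{\mathbb J}$ into itself. It is continuous in the product topology, by dominated convergence in (15). The Schauder–Tychonoff theorem gives a fixed point.

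At that point $m_j=0$ for every $j$. Thus $u\ge0$, and $u$ has a zero $z_j$ in each cell, which we choose symmetrically. The remaining claims follow from (16) and (11). ∎

Lemma 9 proves part (i) of the proposition.

#### 4) A mixture with surplus sign changes

Define $y_j$ by $s(y_j)=j$. On $\Omega_2$ put

$$\Pi=\prod_{j\in\mathbb J}\frac{\tanh\frac12(\zeta-\zeta(y_j))}{\tanh\frac12(\zeta-\zeta(z_j))},\qquad G=\frac{\Pi\,e^{-kB}}{\cos\pi s}.$$

Let $S$ be the union of the disjoint intervals with endpoints $\zeta(y_j)$ and $\zeta(z_j)$. Off $S$,

$$|\log\Pi|\le\int_S\frac{d\xi}{|\sinh(\zeta-\xi)|}.$$

The set $S$ occupies a fraction $O(\delta)$ of each cell. So the product converges, and $\Pi=1+O(\delta)$ for $1/2\le\operatorname{Im}\zeta\le3/2$. At distance at least of order $1/N$ from $S$, we have $|\Pi|\le N^{O(1)}$.

The function $s$ is real only on $\mathbb R$. Hence $G$ is even and real, and its only singularities are simple poles at the $z_j$. Let $\sigma^0$ be the signed measure whose mass at $z_j$ is the residue of $G$ there. Integration around $|s-j|=1/2$ bounds this mass by $N^{O(1)}e^{-kB(z_j)}$. By Lemma 8, $\int e^{cy^2}d|\sigma^0|<\infty$ for some $c>0$.

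Apply the residue theorem between $\gamma_{-1}$ and $\gamma_1$, closing the contour along curves on which $\operatorname{Re}s$ is an integer. There $|\cos\pi s|\ge1$ and $|B|=O(\varepsilon(1+|z|^2))$, so the Gaussian factor eliminates the closing pieces. For real $y$ we obtain the odd function

$$f(y)\triangleq(\phi*\sigma^0)(y)=-\frac1\pi\operatorname{Im}J(y),\qquad J(y)=\int_{\gamma_1}G(z)\phi(y-z)\,dz.$$

For $1/2\le\operatorname{Im}\zeta\le3/2$,

$$G=2he^{ik(A+iB)},\qquad h=\frac{\Pi\,e^{i(\pi s-kA)}}{1+e^{2\pi is}}=1+O(\delta).$$

Lemma 7 gives $J=2(1+O(\delta))e^{ikT_1(A+iB)}$ on $\Omega_{1/4}$. Take logarithms and apply Cauchy's estimate. With (6), this yields

$$(\arg J-\vartheta)'\ge\tfrac12k\varepsilon^8\lambda-O(1)\ge1\quad\text{on }\mathbb R.\tag{17}$$

The zeros of $f$ divide the line into intervals of alternating sign, and $\arg J$ increases by $\pi$ across each. Assign every nonzero endpoint to the adjacent interval farther from the origin. The origin is not an atom of $\nu$. By (17), each interval contains at most one atom of $\nu$, and infinitely many contain none. Call the latter *empty*. They are placed symmetrically about the origin.

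#### 5) Moving the zeros

The following is a form of the interpolation principle in [13]. We use the fact that all minors of $(\phi(x_j-z_i))$ are positive when both sequences increase [15].

**Lemma 10.** *Suppose $f=\phi*\sigma^0$ strictly alternates in sign at $\xi_1<\dots<\xi_n$. For each $m\le n$, there is a $\tau$ with $|\tau|\le|\sigma^0|$ and $(\phi*\tau)(\xi_j)=f(\xi_m)\mathbb 1\{j=m\}$.*

*Proof.* The set $\{|\tau|\le|\sigma^0|\}$ is compact in total variation, so we may assume that $\sigma^0$ has finite support. Among the measures $\alpha\sigma^0$ with $0\le\alpha(\cdot)\le1$ that give the same values at the $\xi_j$, take one of least norm.

This measure cannot have $n+1$ atoms with alternating signs. Otherwise the corresponding $n\times(n+1)$ matrix has an alternating null vector, and subtracting a small multiple of it lowers the norm. So the measure splits into $n'\le n$ consecutive blocks $\tau_l$ of alternating sign.

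The matrix $H_{jl}=(\phi*|\tau_l|)(\xi_j)$ has positive minors. If $n'<n$, its first $n'+1$ rows have an alternating left null vector, which cannot be orthogonal to the alternating values of $f$. Thus $n'=n$.

Now $H^{-1}$ has checkerboard signs and maps $(f(\xi_j))_j$ to a vector with entries $\pm1$. Hence $\sum_j|(H^{-1})_{lj}f(\xi_j)|=1$ for every $l$. Take $\tau=\sum_l(H^{-1})_{lm}f(\xi_m)\,|\tau_l|$. ∎

Mark each sign interval of $f$ at its atom, or at its midpoint if it is empty. Fix the midpoint $\xi>0$ of an empty interval. Apply Lemma 10 to longer and longer runs of consecutive marks, approximating any mark at an endpoint by interior points. Compactness gives a measure $\tau_\xi$ with $|\tau_\xi|\le|\sigma^0|$ such that $\phi*\tau_\xi$ equals $f(\xi)\ne0$ at $\xi$ and vanishes at every other mark.

Add to $\tau_\xi$ its reflection. As $\xi$ varies, this produces infinitely many linearly independent symmetric measures $\tau$ on $Z$, each satisfying (ii) and $P_\tau=0$. A nonzero combination $\sigma$ of two of them also satisfies $\mathbb E_{Q_\sigma}\rho=0$. This proves Proposition 4. ∎

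## IV. Conclusion

The boundary continuity theorem of [1] admits no general quantitative form. This remains so for a real sub-Gaussian source, squared error, a fixed difference distortion measure, and a unique optimal test channel. If the tails are lighter than every Gaussian, a power law holds for all the distortion measures considered here.

Our lower bound holds along a sequence of excess rates, and the proof does not identify the finitely many exponents $p$ that it may miss. We have not settled whether the bound can hold for all small $r$ together with uniqueness, or whether $p=1$ can be included.
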